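# On the Singularities of the Value Function in Regularized Time Optimal Control of the Wave Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized time optimal control of the wave equation reduces to minimizing a function $\mathcal V$ of the horizon. For initial states in $\mathbf Y^2$ and targets in $\mathbf Y^1$, where $\mathbf Y^s$ is the Dirichlet version of $H^s\times H^{s-1}$, this function is known to have a directional second derivative. We show that $\mathcal V'''$ is a measure and study its singular part. If the control acts on the whole domain and both states also lie in $\mathbf Y^s$, $s\in\mathbb N$, the singular part is carried by a set of dimension at most $1/(2s+2)$. On intervals, boxes and three-dimensional balls this bound is attained for every $s$. On these domains, smooth data realize every finite measure on a compact set of box dimension zero as the local singular part of $-\mathcal V'''$, up to rescaling and a density bounded above and below. For small regularization parameters the singularities can be placed at a strict local minimizer.

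**Keywords.** Time optimal control, wave equation, value function, sensitivity analysis, singular measures, Hausdorff dimension.

## 1 Introduction

We study the dependence on the horizon $\tau$ of the value

$$
(P_\varepsilon^\tau)\qquad
\begin{cases}
\displaystyle \mathcal V(\tau)=\min\ \tau+\frac\varepsilon2\int_0^\tau\|u(t)\|^2_{L^2(\omega)}dt+\frac1{2\varepsilon}\|(y,y_t)(\tau)-\mathbf z\|^2_{L^2\times H^{-1}}\\[1mm]
\text{subject to } y_{tt}-\Delta y=\chi_\omega u \text{ in }(0,\tau)\times\Omega,\quad y=0\text{ on }\partial\Omega,\\
(y,y_t)(0)=\mathbf y_0,\quad \|u(t)\|_{L^2(\omega)}\le\gamma\ \text{ for a.e. } t .
\end{cases}
$$

Here $\Omega\subset\mathbb R^n$ is a bounded domain, $\omega\subset\Omega$ is measurable, and $\varepsilon,\gamma>0$ are fixed.

Kunisch and Wachsmuth [7, 8] approximate the minimal time for steering $\mathbf y_0$ to $\mathbf z$ by minimizing $\mathcal V$. In [8] they prove that the solution of $(P_\varepsilon^\tau)$ is Bouligand differentiable in $\tau$, and that $\mathcal V$ is $C^1$ with a directional second derivative. They then apply Newton's method to $\mathcal V'=0$. We ask how far this regularity can be improved.

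The obstruction comes from the times $t$ at which the control constraint switches on or off. Where a switching curve is a graph $\tau=\theta(t)$, it contributes to $\mathcal V'''$ the image under $\theta$ of a weighted Lebesgue measure. Critical values of $\theta$ thus become singularities of $\mathcal V''$. This leads to three results.

* For $\mathbf y_0\in\mathbf Y^2$ and $\mathbf z\in\mathbf Y^1$, as in [8], $\mathcal V'''$ is a measure whose singular part is carried by a set of packing dimension at most $1/2$. If moreover $\omega=\Omega$ and $\mathbf y_0,\mathbf z\in\mathbf Y^s$ with $s\in\mathbb N$, the bound is $1/(2s+2)$. Nothing is assumed about the switching structure (Theorem 3.3).
* For $\omega=\Omega$ an interval, a box, or a ball in $\mathbb R^3$, the exponent $1/(2s+2)$ is attained, even in Hausdorff dimension (Theorem 5.2). For instance, on the unit square with $\omega=\Omega$ and $\mathbf z=0$, the setting of the first experiment in [8], the critical dimension for $\mathbf y_0\in\mathbf Y^2$ is exactly $1/6$.
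* On the same domains, smooth data can produce jumps and Cantor parts of $\mathcal V''$ on a rescaled copy of any compact set of box dimension zero (Theorem 5.1). If $\varepsilon\gamma^2\le1/2$, this can happen at a strict local minimizer. The Bouligand remainder then admits no general rate, and Newton's method for $\mathcal V'=0$ need not have any order greater than one (Corollary 5.3).

The main work is an inverse problem: we find a single state whose optimal controls, for a whole interval of horizons, switch along a prescribed curve.

Earlier sensitivity results are mainly of two kinds. Without structural assumptions one obtains directional or Bouligand derivatives of solutions [3, 6, 8]; see [4] for recent work on differentiability of value functions. With finitely many nontangential junctions one obtains $C^1$ dependence [9]. We know of no earlier bound or example concerning the dimension of the singularities that occur in between.

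Several tools are borrowed. Proposition 3.1 adapts the calculus of delta-convex mappings of Veselý and Zajíček [10], including their mixing argument; a related inverse mapping theorem is due to Duda [5]. The covering argument in Theorem 3.3 follows the quantitative Sard theorem of Yomdin [11]. The profile in Theorem 5.1 is the classical construction of a smooth function with given critical values, cf. Bates and Norton [2].

Section 2 reduces $(P^\tau_\varepsilon)$ to one equation, and Section 3 proves the upper bounds. Section 4 solves the inverse problem, and Section 5 derives the examples from it.

## 2 Preliminaries

### 2.1 Abstract formulation

Let $\Lambda=(-\Delta)^{1/2}$ with Dirichlet conditions. Put $\mathbf Y^s=D(\Lambda^s)\times D(\Lambda^{s-1})$ and $\mathbf Y^\infty=\bigcap_s\mathbf Y^s$. Unmarked norms, inner products and adjoints refer to $\mathbf Y^0=L^2(\Omega)\times H^{-1}(\Omega)$ and $L^2(\omega)$. The operator $\mathbf A(y_1,y_2)=(y_2,\Delta y_1)$ is skew-adjoint on $\mathbf Y^0$, and its domain $\mathbf Y^1$ is compactly embedded. The operator $\mathbf Bu=(0,\chi_\omega u)$ is bounded into $\mathbf Y^1$. As in [8], we assume

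$$
\text{(A1)}\qquad \mathbf y_0\in\mathbf Y^2,\quad \mathbf z\in\mathbf Y^1 .
$$

Let $P$ be the projection onto the ball of radius $\gamma$ in $L^2(\omega)$. It is the gradient of the function $H$ that equals $\|q\|^2/2$ for $\|q\|\le\gamma$ and $\gamma\|q\|-\gamma^2/2$ otherwise. We write $DP(q)$ for the derivative of $P$ if $\|q\|\neq\gamma$, and set $DP(q)=\mathrm{Id}$ if $\|q\|=\gamma$. These operators are positive semidefinite. Define

$$
S(t)=\mathbf B^*e^{-t\mathbf A},\qquad \xi(\tau)=e^{\tau\mathbf A}\mathbf y_0-\mathbf z .
$$

Since $\mathbf{AB}$ is bounded, $S$ is Lipschitz in operator norm.

With $v(t)=-u(\tau-t)$, the terminal residual is $\xi(\tau)-\int_0^\tau S^*v\,dt$. Denote the optimal residual by $\varepsilon^2\varphi_\tau$. Up to the Riesz isomorphism, $\varepsilon\varphi_\tau$ is the terminal adjoint state of [8]. The optimality condition is $v=P(S\varphi_\tau)$, so $\varphi_\tau$ solves

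$$
F(\tau,\varphi):=\varepsilon^2\varphi+\int_0^\tau S(t)^*P(S(t)\varphi)\,dt-\xi(\tau)=0. \tag{2.1}
$$

Monotonicity of $P$ gives

$$
\|F(\tau,\varphi)\|\ge\varepsilon^2\|\varphi-\varphi_\tau\|. \tag{2.2}
$$

Dots will denote derivatives with respect to $\tau$.

**Lemma 2.1.** *Under* (A1), *$\varphi_\tau$ is Lipschitz in $\mathbf Y^0$ and locally bounded in $\mathbf Y^1$ for $\tau\ge0$. Moreover,*

$$
\mathcal V'(\tau)=1+\varepsilon(\varphi_\tau,\dot\xi(\tau))-\varepsilon H(S(\tau)\varphi_\tau), \tag{2.3}
$$

*and there are locally Lipschitz functions $b,b_0$ such that*

$$
\mathcal V''=(b,\dot\varphi)+b_0\quad\text{a.e.} \tag{2.4}
$$

*The function $\mathcal V$ is unchanged if $(\mathbf y_0,\mathbf z)$ is replaced by $(R\mathbf z,R\mathbf y_0)$, where $R(y_1,y_2)=(y_1,-y_2)$.*

*Proof.* Lipschitz continuity follows from (2.2), and the bound in $\mathbf Y^1$ from (2.1). By convex duality,

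$$
\mathcal V(\tau)=\tau+\varepsilon\max_\varphi\Big\{(\varphi,\xi(\tau))-\frac{\varepsilon^2}2\|\varphi\|^2-\int_0^\tau H(S(t)\varphi)\,dt\Big\}.
$$

The maximizer $\varphi_\tau$ is continuous in $\tau$, so the envelope theorem gives (2.3). Differentiating once more gives (2.4) with

$$
b=\varepsilon\big(\dot\xi-S(\tau)^*P(\mathbf B^*\psi_\tau)\big),\qquad
b_0=\varepsilon(\psi_\tau,\mathbf A^2\mathbf y_0)-\varepsilon\big(P(\mathbf B^*\psi_\tau),(\mathbf{AB})^*\psi_\tau\big).
$$

Here $\psi_\tau=e^{-\tau\mathbf A}\varphi_\tau$, which is locally Lipschitz in $\mathbf Y^0$. For the last claim, apply the isometry $-Re^{-\tau\mathbf A}=-e^{\tau\mathbf A}R$ to the residual, use $R\mathbf B=-\mathbf B$, and replace $v(t)$ by $v(\tau-t)$. □

Activity of the constraint is described by the switching function

$$
f(\tau,t)=\gamma^{-2}\|S(t)\varphi_\tau\|^2,
$$

since $P(S\varphi_\tau)=\min(1,f^{-1/2})\,S\varphi_\tau$.

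### 2.2 Control on the whole domain

Let $\omega=\Omega$, and let $(\phi_j)$ be an orthonormal basis with $\Lambda\phi_j=\lambda_j\phi_j$. Write a state as $a=\sum_j(a_{j,1}\phi_j,\lambda_ja_{j,2}\phi_j)$ with $a_j\in\mathbb R^2$. Put $e(x)=(\sin x,\cos x)^\top$ and $E=ee^\top$. Then

$$
\|a\|^2_{\mathbf Y^s}=\sum_j\lambda_j^{2s}|a_j|^2,\qquad S(t)a=\sum_j\lambda_j^{-1}\big(e(\lambda_jt)\cdot a_j\big)\phi_j .
$$

Equation (2.1) becomes

$$
\begin{cases}
\displaystyle\varphi_{\tau,j}=\varepsilon^{-2}M_j\xi_j(\tau),\qquad
M_j=\Big(\mathrm{Id}+(\varepsilon\lambda_j)^{-2}\int_0^\tau\min(1,f^{-1/2})E(\lambda_jt)\,dt\Big)^{-1},\\[2mm]
\displaystyle f(\tau,t)=\sum_j(\gamma\lambda_j)^{-2}\big(e(\lambda_jt)\cdot\varphi_{\tau,j}\big)^2 .
\end{cases}\tag{2.5}
$$

Conversely, any solution of (2.5) at a given $\tau$ yields a solution of (2.1). By (2.2) it is the optimal one.

## 3 The singular part of the third derivative

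Throughout this section (A1) holds and $J=[0,T]$, with $T$ arbitrary. Following [10], a continuous function $\Gamma$ is said to *control* a continuous Hilbert space valued map $G$ if $\Gamma+(v,G)$ is convex whenever $\|v\|\le1$. Equivalently, $\|\Delta^2G\|\le\Delta^2\Gamma$ for all symmetric second differences $\Delta^2$. In this case $\Gamma+\|G\|$ is convex.

**Proposition 3.1.** *The curve $\tau\mapsto\varphi_\tau$ is controlled on $J$ by a Lipschitz function. Consequently $\dot\varphi$ and $\mathcal V''$ have bounded variation on $J$. So does $\partial_\tau P(S(t)\varphi_\tau)$, uniformly in $t\in J$.*

*Proof.* *Step 1: a control function for $F$.* Let $\varrho(q)=\max(\gamma,\|q\|)$. Then $P(q)=\Psi(q,\varrho(q))$ with $\Psi(q,r)=\gamma q/r$. On the epigraph of $\varrho$, the map $\Psi$ has bounded second derivatives and $\|\partial_r\Psi\|\le1$. Taylor's formula gives

$$
\|\Delta_h^2P(q)\|\le\Delta^2_h\varrho(q)+C\|h\|^2 .
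$$

Let $\mathcal B\subset\mathbf Y^0$ be a ball containing all $\varphi_\tau$, $\tau\in J$. The map $G(t,\varphi)=S(t)^*P(S(t)\varphi)$ is Lipschitz on $J\times\mathcal B$. The second difference of $\int_0^\tau G(t,\varphi)\,dt$ with increment $(k,h)$ is

$$
\int_0^\tau\Delta_h^2G\,dt+\int_\tau^{\tau+k}G(t,\varphi+h)\,dt-\int_{\tau-k}^\tau G(t,\varphi-h)\,dt .
$$

The last two terms together are $O(k^2+\|h\|^2)$, and $\ddot\xi$ is bounded. Hence, for large $C$, the map $F$ is controlled on $J\times\mathcal B$ by

$$
\Gamma(\tau,\varphi)=\|\mathbf B\|\int_0^T\varrho(S(t)\varphi)\,dt+C(\tau^2+\|\varphi\|^2).
$$

*Step 2: finitely many pieces.* At $\varphi_\tau$, the function $\Gamma(\tau,\cdot)$ has a subgradient

$$
a(\tau)=\|\mathbf B\|\int_0^TS(t)^*n_\tau(t)\,dt+2C\varphi_\tau,\qquad \|n_\tau(t)\|\le1 .
$$

These vectors are bounded in $\mathbf Y^1$. They are therefore covered by finitely many balls in $\mathbf Y^0$ with centers $a_i$ and radius $\varepsilon^2/2$, each containing some $a(\tau)$. Let $J_i$ be the closure of $\{\tau:\|a(\tau)-a_i\|\le\varepsilon^2/2\}$.

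For each $a$, the function

$$
\tau\mapsto\inf_{\varphi\in\mathcal B}\big\{\|F(\tau,\varphi)\|+\Gamma(\tau,\varphi)-(a,\varphi)\big\}
$$

is convex. By (2.2), the infimum is attained at $\varphi_\tau$ if $\|a-a(\tau)\|\le\varepsilon^2$. Take $a=a_i-\varepsilon^2v/2$ with $\|v\|\le1$, and put

$$
g_i(\tau)=2\varepsilon^{-2}\big(\Gamma(\tau,\varphi_\tau)-(a_i,\varphi_\tau)\big).
$$

It follows that $g_i+(v,\varphi)$ satisfies the convexity inequality for any three points of $J_i$.

Extend $g_i|_{J_i}$ and $\varphi|_{J_i}$ affinely across the gaps of $J_i$, and by constants outside its convex hull. Add to $g_i$ a large multiple of the distance to that hull. We obtain Lipschitz curves $\varphi^i$ on $J$, controlled by Lipschitz functions $g_i$, with $\varphi^i=\varphi$ on $J_i$.

*Step 3: mixing.* Set

$$
g=\sum_ig_i+\sum_{i<j}\big(g_i+g_j+\|\varphi^i-\varphi^j\|\big).
$$

Each summand is convex. Fix $\|v\|\le1$ and $\tau_1\in J_i$, and let $\mathcal I=\{j\ne i:\varphi^j_{\tau_1}=\varphi_{\tau_1}\}$. Near $\tau_1$, each value of $\varphi$ agrees with that of $\varphi^i$ or of some $\varphi^j$, $j\in\mathcal I$. There,

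$$
g+(v,\varphi)\ge g+(v,\varphi^i)-\sum_{j\in\mathcal I}\|\varphi^i-\varphi^j\|,
$$

with equality at $\tau_1$, and the right side is convex. A continuous function with a local supporting line at every interior point is convex. Thus $g$ controls $\varphi$.

It follows that $\|\dot\varphi_{\tau'}-\dot\varphi_\tau\|\le\dot g(\tau')-\dot g(\tau)$ for a.e. $\tau<\tau'$. So $\dot\varphi$ has bounded variation, and by (2.4) so does $\mathcal V''$. Finally, $\varrho$ is a supremum of affine functions with slopes of norm at most one. Hence $\|\mathbf B\|g+\varrho(S(t)\varphi)$ is convex, and it is Lipschitz uniformly in $t$. The last claim follows from $P(q)=\Psi(q,\varrho(q))$. □

**Lemma 3.2.** *Let $m=2$, or let $\omega=\Omega$, $\mathbf y_0,\mathbf z\in\mathbf Y^s$ with $s\in\mathbb N$, and $m=2s+2$. Then $f(\tau,\cdot)$ is bounded in $C^m(J)$ for $\tau\in J$, and $\partial_t^if$ is Lipschitz on $J^2$ for $0\le i\le m-2$.*

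*Proof.* For $m=2$, use Lemma 2.1 and $\partial_t^2S(t)\varphi=-(\mathbf{AB})^*e^{-t\mathbf A}\mathbf A\varphi$. In the second case, the matrices $M_j$ in (2.5) have norm at most one and are Lipschitz in $\tau$, uniformly in $j$. So $\varphi_\tau$ is bounded in $\mathbf Y^s$ and Lipschitz in $\mathbf Y^{s-1}$. Differentiating the series for $f$ termwise gives the claims. □

Recall that a countable union of sets of upper box dimension at most $\alpha$ has packing dimension, and hence Hausdorff dimension, at most $\alpha$.

**Theorem 3.3.** *Under* (A1), *the singular parts of the measures $\ddot\varphi$ and $\mathcal V'''$ are carried by a set of packing dimension at most $1/2$. If in addition $\omega=\Omega$ and $\mathbf y_0,\mathbf z\in\mathbf Y^s$, $s\in\mathbb N\cup\{\infty\}$, the bound improves to $1/(2s+2)$.*

*Proof.* It suffices to work on $J$ with $m$ as in Lemma 3.2. The case $s=\infty$ follows by intersecting the sets obtained for finite $s$.

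*Step 1: the exceptional set.* For $l\in\mathbb N$, let $Z_l$ be the compact set of $(\tau,t)\in[1/l,T-1/l]\times J$ such that

$$
f(\tau,t)=1,\qquad |f(\tau+h,t)-1|\ge|h|/l\quad\text{for }|h|\le1/l .
$$

Call $(\tau,t)$ *flat* if $\partial_t^if(\tau,t)=0$ for $1\le i\le m-1$. Let $\Sigma_l$ be the projection of the flat points of $Z_l$ to the $\tau$-axis.

Let $J'\subset J$ be a closed interval of length at most $1/l$. For $(\tau,t),(\tau',t')\in Z_l\cap(J'\times J)$ we have

$$
|\tau-\tau'|\le l\,|f(\tau',t)-f(\tau',t')|. \tag{3.1}
$$

So this part of $Z_l$ is the graph $\tau=\theta(t)$ of a Lipschitz function on a compact set. If $(\tau',t')$ is flat, the right side of (3.1) is at most $C|t-t'|^m$. Hence $\Sigma_l\cap J'$ can be covered by $O(r^{-1/m})$ intervals of length $r$.

Let $\Sigma$ consist of all the $\Sigma_l$, the countably many jump points of $\dot\varphi$, and the points $0,T$. Its packing dimension is at most $1/m$. By (2.4), it remains to prove $|\ddot\varphi|(N)=0$ for every Lebesgue null Borel set $N\subset J\setminus\Sigma$.

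*Step 2: almost no switching is transversal over $N$.* For each graph above, the area formula applied to a Lipschitz extension of $\theta$ gives $\theta'=0$ a.e. on $\theta^{-1}(N)$.

Suppose that $i\le m-2$ and that the Lipschitz function $t\mapsto\partial_t^if(\theta(t),t)$ is a.e. constant on $\theta^{-1}(N)$. Its derivative then vanishes a.e. on this set. Where $\theta'=0$, that derivative equals $\partial_t^{i+1}f(\theta(t),t)$. Starting from $f(\theta(t),t)=1$, induction shows that $(\theta(t),t)$ is flat for a.e. $t\in\theta^{-1}(N)$. Since $N\cap\Sigma_l=\emptyset$, the set $\theta^{-1}(N)$ is null.

Countably many graphs cover $\bigcup_lZ_l$, and $\varphi$ is differentiable at every point of $N$. Hence, for a.e. $t$,

$$
\tau\in N,\ f(\tau,t)=1\quad\Longrightarrow\quad\partial_\tau f(\tau,t)=0. \tag{3.2}
$$

*Step 3: differentiating* (2.1) *twice.* Fix such a $t$, and put $q=S(t)\varphi$ and $p=P(q)$. We claim that

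$$
\ddot p=DP(q)\,\ddot q\quad\text{as measures on }N. \tag{3.3}
$$

Where $\|q\|\ne\gamma$, this is the chain rule, because $N$ is null. On $N_0=N\cap\{\|q\|=\gamma\}$, (3.2) and $\|p-q\|=(\|q\|-\gamma)_+$ show that $p-q$ has derivative zero. Thus both one-sided limits of the BV function $\dot p-\dot q$ vanish at each point of $N_0$. The Cantor part of the derivative of a scalar BV function vanishes on every level set of its precise representative [1, Proposition 3.92(c)]. Since $N_0$ is null and contains no jumps, applying this coordinatewise gives $\ddot p=\ddot q$ on $N_0$. This proves (3.3).

Now write (2.1) as

$$
\varepsilon^2\varphi_\tau+\int_0^TS(t)^*P\big(S(t)\varphi_{\max(\tau,t)}\big)dt=\xi(\tau)+\int_\tau^TS(t)^*P(S(t)\varphi_t)\,dt .
$$

The right side is $C^{1,1}$. Take two distributional derivatives in $\tau$ and restrict to $N$. The uniform bound in Proposition 3.1 justifies Fubini's theorem. The atom at $\tau=t$ does not contribute, since $t\notin N$ for a.e. $t$. Writing $\ddot\varphi=\eta|\ddot\varphi|$ with $\|\eta\|=1$, we obtain from (3.3)

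$$
\Big(\varepsilon^2\mathrm{Id}+\int_0^\tau S(t)^*DP(S(t)\varphi_\tau)S(t)\,dt\Big)\eta(\tau)=0\quad\text{for }|\ddot\varphi|\text{-a.e. }\tau\in N .
$$

The operator is positive definite, so $|\ddot\varphi|(N)=0$. □

## 4 Optimal controls with a prescribed switching curve

From now on $\omega=\Omega$, and we assume

$$
\text{(A2)}\qquad\text{there is }\mu_0>0\text{ such that }k\mu_0\text{ is an eigenvalue of }\Lambda\text{ for every }k\in\mathbb N .
$$

This holds for intervals and rectangular boxes, and for balls in $\mathbb R^3$ by means of the radial eigenfunctions.

Let $s\in\mathbb N\cup\{\infty\}$ and $m=2s+2$. A *profile of order $s$* is a nondecreasing function $\Theta\in C^m(\mathbb R)$ that equals $-2$ near $-\infty$ and $2$ near $+\infty$. For finite $s$ we also require the Fourier transform of $\Theta^{(m)}$ to be integrable. We fix such a profile and a horizon $\tau_0>0$.

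### 4.1 Data and switching functions

Let $\mu\ge1$ be a multiple of $\mu_0$, and put $\delta=(\varepsilon\mu)^{-2}$. Take $\mathbf y_0=0$. Let $\mathbf z$ have one component $z_k\in\mathbb R^2$ for each frequency $k\mu$, and no others. Introduce the phase

$$
x(t)=x_*+\mu(t-\tau_0),\qquad x_*=2\pi/3 .
$$

A rotation of coordinates in each mode turns $e(k\mu t)$ into $e(kx(t))$. Put $X_k=(\gamma\varepsilon^2k\mu)^{-2}z_kz_k^\top$. Then $f$ is a $\pi$-periodic function of the phase, and (2.5) reads

$$
f=\sum_k\operatorname{tr}\big(E(kx)M_kX_kM_k\big),\qquad M_k=(\mathrm{Id}+\delta k^{-2}G_k)^{-1}, \tag{4.1}
$$

$$
G_k=\int_0^\tau\min(1,f^{-1/2})\,E(kx(t))\,dt. \tag{4.2}
$$

For finite $s$, any positive semidefinite matrices $X_k$ of rank at most one with $\sum k^m\operatorname{tr}X_k<\infty$ arise from some $\mathbf z\in\mathbf Y^s$.

For $g=g_0+\sum_{k\ge1}(a_k\cos2kx+b_k\sin2kx)\in C^1$, define

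$$
c_k=\sqrt{a_k^2+b_k^2},\qquad X_k[g]=\begin{pmatrix}c_k-a_k&b_k\\ b_k&c_k+a_k\end{pmatrix},\qquad \ell(g)=g_0-\sum_{k\ge1}c_k .
$$

The matrices $X_k[g]$ are positive semidefinite of rank at most one, and

$$
\sum_k\operatorname{tr}\big(E(kx)X_k[g]\big)=g(x)-\ell(g). \tag{4.3}
$$

The functional $\ell$ is concave. Both $\ell$ and $g\mapsto(X_k[g])_k\in\ell^1$ are Lipschitz on $C^1$. The response of $f$ to changes of the $G_k$ will be described by the symmetric kernel

$$
\Pi_g(x,x')=2\sum_kk^{-2}\operatorname{tr}\big(E(kx)E(kx')X_k[g]\big).
$$

Set

$$
f_*=\max\Big(\frac52,\ \frac12+\frac1{\varepsilon\gamma^2}\Big)^2,\qquad L=\frac43(f_*-1)\ge7,\qquad \bar g=\cos^22x+(L+1)\sin^2x .
$$

Then $\bar g\ge1$, $\bar g(x_*)=f_*$ and $\bar g'(x_*)<-2$. The only nonzero matrices are $X_1[\bar g]=\operatorname{diag}(L+1,0)$ and $X_2[\bar g]=\operatorname{diag}(0,1)$, so $\Pi_{\bar g}(0,x_*)=1/8$. Choose $c_*\in(0,1/4]$ such that

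$$
\Pi_g(x,x')\ge\tfrac1{10},\quad g'(x')\le-2\qquad\text{if }\ \|g-\bar g\|_{C^1},\ |x|,\ |x'-x_*|\le c_*. \tag{4.4}
$$

### 4.2 A fixed point problem

Let $0<w\le c_*/4$; its value is fixed below. We use three even $\pi$-periodic functions, specified on $[0,\pi/2]$.

* The cutoff $\chi$ is smooth, with $0\le\chi\le1$ and $|\chi'|\le2/w$. It vanishes on $[0,3w]$ and equals one on $[4w,\pi/2]$.
* The function $d$ is smooth, takes values in $[0,3w]$, and satisfies $d(x)=x$ on $[w,2w]$.
* After an affine change of variable, we may assume $\Theta=-2$ on $(-\infty,w]$ and $\Theta=2$ on $[2w,\infty)$. We put $\theta=\tau_0+\kappa\Theta$ on $[0,\pi/2]$, and fix a zero $\sigma_0$ of $\Theta$.

The parameters $\mu$ and $\kappa>0$ are required to satisfy

$$
|\mu\tau_0-N\pi|\le c_*\ \text{ for some }N\in\mathbb N,\qquad 2\mu\kappa\le c_*,\qquad\|\theta'\|_\infty\le1. \tag{4.5}
$$

By Dirichlet's approximation theorem, $\mu$ can be taken arbitrarily large. Note that $\tau_0/4\le N/\mu\le\tau_0$.

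We first treat the inactive set $\{|x|\le\sigma\}$ modulo $\pi$ as an independent variable. Let

$$
Q=[\tau_0-2\kappa,\tau_0+2\kappa]\times[0,3w]\times(\mathbb R/\pi\mathbb Z),
$$

with variables $(\tau,\sigma,x)$. For $r\in C^1(Q)$ define

$$
\begin{aligned}
g(x)&=1-r(\theta(x),d(x),x)+\chi(x)\big(\alpha(\sin^2x-\sin^22x)+\beta\sin^2x\big),\\
\hat f(\tau,\sigma,x)&=g(x)+r(\tau,\sigma,x),
\end{aligned}\tag{4.6}
$$

where the numbers $\alpha,\beta$ are determined by

$$
\hat f(\tau_0,\sigma_0,x_*)=f_*,\qquad \ell(g)=0. \tag{4.7}
$$

These conditions can be solved. The coefficient of $\alpha$ vanishes at $x_*$, so the first one gives $\beta=L+O(\|r\|_\infty)$. For $r=0$, with $\chi$ replaced by $1$, we would have $\ell(g)=1-\alpha$ for $\alpha\ge0$, and $g=\bar g$ at $\alpha=1$. Moreover, $\|(1-\chi)\sin^2jx\|_{C^1}=O(w)$ for $j=1,2$.

We can therefore fix first $w$ and then $R_1\in(0,1/4]$ so that the following holds for $\|r\|_{C^1}\le R_1$. The concave function $\alpha\mapsto\ell(g)$ has exactly one zero in $[0,2]$, this zero depends continuously on $r\in C^1$, and

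$$
\|g-\bar g\|_{C^1}\le c_*,\qquad\beta-3\alpha\ge1 .
$$

In particular $\hat f\ge1/2$. Since $\sin^22x\le4\sin^2x$, we also have

$$
\hat f(\theta(x),d(x),x)\ \begin{cases}=1&\text{for }|x|\le3w,\\ \ge1+\chi(x)\sin^2x&\text{for all }x.\end{cases}\tag{4.8}
$$

Set $X_k=X_k[g]$, and replace (4.2) by

$$
G_k(\tau,\sigma)=\int_0^\tau\hat f(\tau,\sigma,x(t))^{-1/2}E(kx(t))\,dt+\frac N\mu\int_{-\sigma}^{\sigma}\big(1-\hat f(\tau,\sigma,x)^{-1/2}\big)E(kx)\,dx. \tag{4.9}
$$

With $M_k$ as in (4.1), define

$$
\mathcal Tr=\sum_k\operatorname{tr}\big(E(kx)(M_kX_kM_k-X_k)\big).
$$

By (4.3) and (4.7), if $r=\mathcal Tr$, then $\hat f$ satisfies (4.1) with the matrices (4.9).

For the rest of this section, the constants $c,C>0$ and those in $O(\cdot)$ may depend on $\varepsilon,\gamma,\tau_0$. They do not depend on $\mu,\kappa,k$ or on the order of differentiation. The norm of $C^j$ is the largest supremum of a partial derivative of order at most $j$.

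**Proposition 4.1.** *If $\mu$ is sufficiently large and* (4.5) *holds, then $\mathcal T$ has a fixed point $r$ with $\|r\|_{C^1}\le C\delta$. It belongs to $C^{m,1}(Q)$, or to $C^\infty(Q)$ if $s=\infty$. The associated state $\mathbf z$ lies in $\mathbf Y^s$.*

*Proof.* For $\|r\|_{C^1}\le R_1$ we have $\sum\|X_k\|\le C$ and $\|G_k\|_{C^1}\le C$. Thus, for small $\delta$,

$$
\|M_k-\mathrm{Id}\|_{C^1}\le C\delta k^{-2},\qquad\|\mathcal Tr\|_{C^1}\le C\delta\le R_1 .
$$

Let $2\le j\le m+1$ be finite, and suppose in addition that $r\in C^j$ and $\|r\|_{C^{j-1}}\le R_{j-1}$. Write $C_j$ for constants that may also depend on $j,\mu,\theta,R_{j-1}$, but not on $\|r\|_{C^j}$. Since $\theta\in C^{j-1}$, we have $\|g\|_{C^{j-1}}\le C_j$. The Cauchy–Schwarz inequality and Parseval's identity give

$$
\sum_kk^{j-2}\|X_k\|\le C_j. \tag{4.10}
$$

Differentiate (4.9) $i$ times in $(\tau,\sigma)$, where $1\le i\le j$. Terms arising from the limits of integration contain at most $i-1$ derivatives of the integrands, and are bounded by $C_jk^{i-1}$. In the remaining integrals $g$ is not differentiated. They are bounded by $C_j$ if $i<j$. If $i=j$, they are bounded by $C\|r\|_{C^j}+C_j$, because the only term of top order is $-\frac12\hat f^{-3/2}\partial^jr$. Therefore

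$$
\|\partial^i(M_k-\mathrm{Id})\|\le C_jk^{i-2}\quad(0\le i<j),\qquad
\|\partial^jM_k\|\le C\delta k^{-2}\|r\|_{C^j}+C_jk^{j-2}.
$$

Each derivative in $x$ costs a factor $2k$. By (4.10), $\mathcal Tr\in C^j$ and

$$
\|\mathcal Tr\|_{C^j}\le C\delta\|r\|_{C^j}+C_j .
$$

The constant $C$ is independent of $j$. Take $C\delta\le1/2$, and recursively set $R_j=2C_j$. Then $\mathcal T$ preserves the nonempty convex set

$$
\mathcal K=\{r:\|r\|_{C^j}\le R_j\text{ for all finite }1\le j\le m+1\}.
$$

Its closure in $C^1(Q)$ is compact, and the $C^1$ and $C^0$ topologies coincide on it. The map $\mathcal T$ is continuous from $C^1$ to $C^0$. Schauder's theorem gives a fixed point in this closure, and it has the stated regularity.

If $s=\infty$, then $g$ is smooth and $\mathbf z\in\mathbf Y^\infty$. Otherwise (4.6) gives

$$
g^{(m)}(x)=-\partial_\tau r(\theta(x),d(x),x)\,\theta^{(m)}(x)+\text{a Lipschitz function}.
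$$

The functions with absolutely convergent Fourier series form an algebra. It contains the periodic Lipschitz functions, and also the periodizations of compactly supported functions with integrable Fourier transform. Hence it contains $g^{(m)}$. This means $\sum k^m\operatorname{tr}X_k<\infty$. □

### 4.3 Optimality and the value function

**Proposition 4.2.** *Let $r$ be the fixed point above, with $\mu$ sufficiently large. If $|\Theta(\sigma)|\le1$, then the switching function of $(P^\tau_\varepsilon)$ at $\tau=\theta(\sigma)$ is*

$$
f(\tau,t)=\hat f(\theta(\sigma),\sigma,x(t)).
$$

*Proof.* Since $\|r\|_{C^1}\le C\delta$, equation (4.9) gives

$$
\partial_\tau G_k=\hat f(\tau,\sigma,x(\tau))^{-1/2}E(kx(\tau))+O(\delta).
$$

Differentiating (4.1), we obtain

$$
\partial_\tau\hat f(\tau,\sigma,x)=-\delta\,\hat f(\tau,\sigma,x(\tau))^{-1/2}\,\Pi_g(x,x(\tau))+O(\delta^2).
$$

By (4.4) and (4.5), for small $\delta$,

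$$
-C\delta\le\partial_\tau\hat f\le-c\delta\qquad\text{for }|x|\le4w. \tag{4.11}
$$

Similarly,

$$
\partial_\sigma G_k=\frac N\mu\sum_\pm\big(1-\hat f(\tau,\sigma,\pm\sigma)^{-1/2}\big)E(\pm k\sigma)+O\big(\|\partial_\sigma\hat f(\tau,\sigma,\cdot)\|_\infty\big).
$$

Insert this into the $\sigma$-derivative of (4.1) and absorb the last term. The result is

$$
\|\partial_\sigma\hat f(\tau,\sigma,\cdot)\|_\infty\le C\delta\max_\pm|\hat f(\tau,\sigma,\pm\sigma)-1|. \tag{4.12}
$$

This has two consequences. First, by (4.8),

$$
\partial_\sigma\hat f(\theta(\sigma),\sigma,\cdot)=0,\qquad\partial_\sigma G_k(\theta(\sigma),\sigma)=0\qquad(w\le\sigma\le2w). \tag{4.13}
$$

Second, let $\eta$ be the supremum of $|\hat f-1|$ on $Q\cap\{|x|\le3w\}$. Then (4.8), (4.11) and (4.12) give $\eta\le C\delta\kappa+C\delta\eta$. Hence

$$
|\partial_\sigma\hat f|\le C\delta^2\kappa\quad\text{on }Q. \tag{4.14}
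$$

Now let $|\Theta(\sigma)|\le1$, and put $v(x)=\hat f(\theta(\sigma),\sigma,x)-1$. We determine the sign of $v$ on $[-\pi/2,\pi/2]$.

* If $w\le|x|\le2w$, then (4.8) and (4.13) give
$$
v(x)=\int_{|x|}^\sigma\partial_\tau\hat f(\theta(\sigma'),\sigma',x)\,\theta'(\sigma')\,d\sigma' .
$$
By (4.11), $v(x)\le0$ for $|x|\le\sigma$ and $v(x)\ge0$ for $|x|\ge\sigma$.
* If $|x|\le w$, then $\theta(x)\le\theta(\sigma)-\kappa$. By (4.8), (4.11) and (4.14), $v(x)\le-c\delta\kappa+C\delta^2\kappa<0$.
* If $2w\le|x|\le4w$, then $\theta(x)\ge\theta(\sigma)+\kappa$. In the same way, $v(x)\ge c\delta\kappa-C\delta^2\kappa>0$.
* If $|x|\ge4w$, then $v(x)\ge\sin^2(4w)-2\|r\|_\infty>0$.

Thus $\hat f\le1$ for $|x|\le\sigma$, and $\hat f\ge1$ on the rest of the period. By (4.5), the interval $[x(0),x(\tau)]$ contains exactly $N$ of the intervals $[j\pi-\sigma,j\pi+\sigma]$ and meets no others. So (4.9) coincides with (4.2), and $\hat f$ solves (2.5). □

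We write $\theta_\#\nu$ for the image of a measure $\nu$ under $\theta$.

**Theorem 4.3.** *Let $\omega=\Omega$ satisfy* (A2), *let $\varepsilon,\gamma,\tau_0>0$, and let $\Theta$ be a profile of order $s$. There are $\kappa\in(0,1]$ and $\mathbf z\in\mathbf Y^s$ such that, for $\mathbf y_0=0$,*

$$
\mathcal V'''=-(\tau_0+\kappa\Theta)_\#(\rho\,d\sigma)+v\,d\tau\qquad\text{on }I=(\tau_0-\kappa,\tau_0+\kappa). \tag{4.15}
$$

*Here $v$ is bounded, and $\rho$ lies between two positive constants. Moreover, $\mathcal V''$ has a positive lower bound on $I$. If $\varepsilon\gamma^2\le1/2$, then $\mathcal V'(\tau_0)=0$, so $\tau_0$ is a strict local minimizer.*

*The same function $\mathcal V$ is obtained with target $0$ and an initial state in $\mathbf Y^s$.*

*Proof.* The constraint is active at the phase $x(\tau)$, which is close to $x_*$. For $|\Theta(\sigma)|<1$, formula (2.3) and Proposition 4.2 therefore give

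$$
\mathcal V'(\theta(\sigma))=1-\varepsilon\gamma^2\big(\hat f(p_\sigma)^{1/2}-\tfrac12\big),\qquad p_\sigma=(\theta(\sigma),\sigma,x(\theta(\sigma))).
$$

If $\varepsilon\gamma^2\le1/2$, this vanishes at $\sigma_0$ by (4.7). By (4.13), its derivative in $\sigma$ is $\theta'(\sigma)\Phi(\sigma)$, where

$$
\Phi(\sigma)=-\frac{\varepsilon\gamma^2}2\Big(\hat f^{-1/2}(\partial_\tau\hat f+\mu\,\partial_x\hat f)\Big)(p_\sigma).
$$

The inverse of $\theta|_{[w,2w]}$ is single valued outside a countable set. A change of variables gives $\mathcal V''=\Phi\circ\theta^{-1}$ a.e. on $I$, and hence $\mathcal V'''=\theta_\#(\Phi'\,d\sigma)$. By (4.4) and $\|r\|_{C^1}\le C\delta$, we have $\partial_\tau\hat f+\mu\partial_x\hat f\le-1$ at $p_\sigma$. This proves the lower bound for $\mathcal V''$.

By (4.13), both $\partial_\sigma\hat f$ and $\partial_x\partial_\sigma\hat f$ vanish at $p_\sigma$. Thus $\Phi'=-\rho+v_1\theta'$ with $v_1$ bounded and

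$$
\rho(\sigma)=\frac{\varepsilon\gamma^2}2\big(\hat f^{-1/2}\,\partial_\tau\partial_\sigma\hat f\big)(p_\sigma).
$$

Since $\theta_\#(\theta'\,d\sigma)$ is Lebesgue measure, (4.15) follows.

It remains to bound $\rho$. At $\tau=\theta(\sigma)$, equations (4.8), (4.9) and (4.13) give

$$
\partial_\tau\partial_\sigma G_k=\frac N{2\mu}\sum_\pm\partial_\tau\hat f(\tau,\sigma,\pm\sigma)E(\pm k\sigma)+O\big(\|\partial_\tau\partial_\sigma\hat f(\tau,\sigma,\cdot)\|_\infty\big),
$$

as well as $\partial_\sigma M_k=0$ and $\partial_\tau\partial_\sigma M_k=-\delta k^{-2}M_k(\partial_\tau\partial_\sigma G_k)M_k$. Insert these into the mixed derivative of (4.1). Absorption first yields $\|\partial_\tau\partial_\sigma\hat f(\tau,\sigma,\cdot)\|_\infty\le C\delta^2$, and then

$$
\partial_\tau\partial_\sigma\hat f(p_\sigma)=-\frac{\delta N}{2\mu}\sum_\pm\partial_\tau\hat f(\tau,\sigma,\pm\sigma)\,\Pi_g(x(\tau),\pm\sigma)+O(\delta^3).
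$$

By (4.4) and (4.11), this lies between $c\delta^2$ and $C\delta^2$ for large $\mu$. The last assertion follows from the symmetry in Lemma 2.1. □

## 5 Examples

Throughout this section $\omega=\Omega$ satisfies (A2), and $\varepsilon,\gamma,\tau_0>0$ are arbitrary. Each example comes from Theorem 4.3. Thus either of the two states may be taken to be zero, and $\tau_0$ is a strict local minimizer if $\varepsilon\gamma^2\le1/2$. Constants may now depend on the example.

### Example 1: prescribed singularities for smooth data

**Theorem 5.1.** *Let $\nu$ be a finite positive measure on a compact set $K\subset(-1,1)$ of upper box dimension zero. There are data in $\mathbf Y^\infty$ and $\kappa,c,C>0$ such that*

$$
c\,\nu_\kappa\le-(\mathcal V''')_{\rm sing}\le C\,\nu_\kappa\qquad\text{on }I=(\tau_0-\kappa,\tau_0+\kappa),
$$

*where $\nu_\kappa$ is the image of $\nu$ under $a\mapsto\tau_0+\kappa a$.*

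*Proof.* Let $(a_i,a_i+l_i)$ be the components of $(-2,2)\setminus K$, ordered by decreasing length. The left endpoints of the first $i$ components are $l_i$-separated. Since $K$ has box dimension zero, $l_i=O(i^{-p})$ for every $p$.

Choose $\zeta\in C^\infty(\mathbb R)$ with $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[1,\infty)$, and $\zeta'>0$ in between. The measure

$$
\tilde\nu=\nu+\sum_ii^{-2}(a_i+l_i\zeta)_\#\big(d\sigma|_{[0,1]}\big)
$$

has singular part $\nu$. Since $K$ is null, the quantile function of $\tilde\nu$ is

$$
\Theta(\sigma)=-2+\sum_il_i\,\zeta\big(i^2(\sigma-\sigma_i)\big),\qquad\sigma_i=\tilde\nu([-2,a_i]).
$$

This series converges with all derivatives. So $\Theta$ is a profile of order $\infty$, and $\Theta_\#d\sigma=\tilde\nu$ on $(-2,2)$. Apply Theorem 4.3. □

On $I$, the function $\mathcal V''$ jumps exactly at the atoms of $\nu_\kappa$. Taking for $\nu$ a point mass at $0$ shows that the directional derivative in [8, Theorem 3.8] cannot be replaced by an ordinary one, even for smooth data and at a strict local minimizer.

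### Example 2: the critical dimension

**Theorem 5.2.** *For every $s\in\mathbb N$ there are data in $\mathbf Y^s$ satisfying* (A1) *with the following properties on an interval $I$ around $\tau_0$. The function $\mathcal V''$ is Hölder continuous of every order below $1/(2s+2)$, but it is not absolutely continuous. Every Borel set carrying the singular part of $\mathcal V'''$ has Hausdorff dimension at least $1/(2s+2)$.*

*In particular, the second bound in Theorem 3.3 is attained.*

*Proof.* Let $m=2s+2$, and choose $0\le\zeta\in C_c^\infty(0,1)$ with $\zeta\ne0$. Let $\zeta_j$ be the $1$-periodic function that equals $\zeta(j^2\sigma)$ on $[0,1]$. Set

$$
\psi(\sigma)=\sum_{j\ge2}j^{-2m-2}\,2^{-j(m-1)}\,\zeta_j(2^j\sigma).
$$

The Fourier coefficients satisfy

$$
\sum_k|k|^{m-1}|\hat\zeta_j(k)|\le C\|\zeta_j^{(m)}\|_\infty\le Cj^{2m},
$$

and hence $\sum_k|k|^{m-1}|\hat\psi(k)|<\infty$.

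Choose $0\le\chi_0\in C_c^\infty(\mathbb R)$, constant on $[0,1]$, so that the integrals of $\chi_0\psi$ over $(-\infty,0)$, $(0,1)$ and $(1,\infty)$ are $1$, $2$ and $1$. Then

$$
\Theta(\sigma)=-2+\int_{-\infty}^\sigma\chi_0\psi
$$

is a profile of order $s$ that maps $[0,1]$ onto $[-1,1]$. We use the data from Theorem 4.3.

The set $Z=\{\sigma\in(0,1):\psi(\sigma)=0\}$ has measure at least $1-\sum_{j\ge2}j^{-2}>0$. Since $\Theta'=0$ on $Z$, the image $\Theta(Z)$ is null. By (4.15), $\mathcal V'''$ has a nonzero singular part.

Every subinterval of $[0,1]$ of length $2^{-j}$ contains a full period of $\zeta_j(2^j\cdot)$. Across it, $\Theta$ increases by at least $c\,j^{-2m-4}2^{-jm}$. So $\Theta^{-1}$ is Hölder continuous on $(-1,1)$ of every order $\alpha<1/m$. By (4.15),

$$
|\mathcal V'''|(I')\le C_\alpha|I'|^\alpha\qquad\text{for all intervals }I'\subset I .
$$

This proves the Hölder continuity of $\mathcal V''$. It also shows that $|\mathcal V'''|$ vanishes on every Borel subset of $I$ of Hausdorff dimension below $1/m$. □

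### Example 3: remainders and the Newton iteration for the horizon

**Corollary 5.3.** *Let $\varepsilon\gamma^2\le1/2$, and let $\varpi$ be a nondecreasing function with $\varpi(0+)=0$. There are data in $\mathbf Y^\infty$ for which $\mathcal V$ is $C^2$ near $\tau_0$, $\mathcal V'(\tau_0)=0<\mathcal V''(\tau_0)$, and the following hold.*

(i) *For all small $h>0$,*

$$
\mathcal V''(\tau_0-h)-\mathcal V''(\tau_0)\ge\varpi(h),\qquad\|\varphi_{\tau_0-h}-\varphi_{\tau_0}+h\dot\varphi(\tau_0-)\|\ge h\,\varpi(h).
$$

(ii) *Start Newton's method for $\mathcal V'=0$ at any point below $\tau_0$ and sufficiently close to it. The errors $h_k=\tau_0-\tau_k$ are positive, tend to zero superlinearly, and satisfy $h_{k+1}\ge c\,h_k/\log^2h_k$. In particular, the convergence has no order greater than one.*

*Proof.* Let $K_0\subset[1/2,1]$ be a Cantor set of box dimension zero. Then $K=\{0\}\cup\bigcup_{j\ge1}(-2^{-j}K_0)$ also has box dimension zero. On its $j$-th piece place an atomless measure of mass at least $j^{-2}$. Choose the masses summable, but with tails so large that the total measure $\nu$ satisfies

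$$
\nu([-h/2,0])\ge\sqrt{\varpi(h)+h}\qquad\text{for small }h .
$$

Use the profile from the proof of Theorem 5.1, with $\mathbf y_0=0$. The measure (4.15) has no atoms, so $\mathcal V\in C^2(I)$.

For $0\le h'\le h$, (4.15) gives $\mathcal V''(\tau_0-h')-\mathcal V''(\tau_0)\ge-Ch$. For $h/2\le h'\le h$, since $\kappa\le1$, it gives

$$
\mathcal V''(\tau_0-h')-\mathcal V''(\tau_0)\ge c\sqrt{\varpi(h)+h}-Ch .
$$

This proves the first inequality in (i). Integrating in $h'$, we obtain for small $h$

$$
|\mathcal V'(\tau_0-h)+h\mathcal V''(\tau_0)|\ge c\,h\sqrt{\varpi(h)+h}.
$$

By (2.3) and $H\in C^{1,1}$, the left side is at most

$$
C\|\varphi_{\tau_0-h}-\varphi_{\tau_0}+h\dot\varphi(\tau_0-)\|+Ch^2 .
$$

The second inequality in (i) follows.

A Newton step from $\tau_0-h$ leads to $\tau_0-h_+$, where

$$
h_+=-\frac1{\mathcal V''(\tau_0-h)}\int_{(\tau_0-h,\tau_0)}(\tau_0-\tau)\,\mathcal V'''(d\tau)=o(h).
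$$

For small $h$, the interval $[-h/\kappa,-h/(4\kappa)]$ contains the $j$-th piece of $K$ for some $j\le C|\log h|$. By (4.15), $h_+\ge c\,h/\log^2h-Ch^2$. Statement (ii) follows by induction. □

## 6 Concluding remarks

For control on the whole domain and under (A2), the largest dimension needed to carry the singular part of $\mathcal V'''$ is exactly $1/(2s+2)$. We have not shown that the bound $1/2$ for arbitrary measurable $\omega$ is attained; the modes are coupled in that case. For smooth data, Theorem 3.3 allows countable unions of sets of small box dimension, whereas Theorem 5.1 realizes compact ones. This leaves open whether the jumps of $\mathcal V''$ can be dense in an interval. Finally, our data depend on $\varepsilon$ and the minimizers are local, so the examples do not describe the limit $\varepsilon\to0$ for fixed data.
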